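# Entropy Reduction under Diffusion Guidance: The DDPM Sampler for Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Guidance aligns the samples of a diffusion model with a label at the expense of their diversity. For Gaussian mixture models, Wu, Chen, Li, Wang and Wei (2024) proved that guidance lowers the differential entropy of the deterministic DDIM sampler, and they left the stochastic DDPM sampler open. We prove that guidance strictly lowers the entropy of the DDPM sampler, for arbitrary distinct centers, weights, shared covariance and positive guidance strength. The result holds at every horizon under the ideal initialization. Under the standard Gaussian initialization it holds beyond an explicit logarithmic horizon. We also give a lower bound on the entropy loss that is exact to first order in the guidance strength, and we extend the comparison to the Euler discretization. Finally, we show that guidance reduces the entropy of DDPM from *every* common initialization if and only if the covariance is isotropic, in which case all Rényi entropies decrease. The main argument combines Efroimovich's inequality with a Bismut formula whose control cancels the anisotropy of the drift.

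## 1 Introduction

Conditional generative models are expected to produce samples that match a prompt and also differ from one another. In diffusion models, the balance between these goals is set by guidance (Dhariwal and Nichol, 2021; Ho and Salimans, 2022), which adds to the score a multiple of the gradient of the log-probability of the desired label. In experiments, stronger guidance yields samples that are more recognizable and less varied. This is seen both with the deterministic DDIM sampler (Song et al., 2021) and with the stochastic DDPM sampler (Ho et al., 2020).

### 1.1 Confidence and diversity under guidance

Wu et al. (2024) made this trade-off rigorous for Gaussian mixture models (GMMs). Their result has two halves. Under conditions on the centers, guidance raises the posterior probability of the target label for both samplers. For arbitrary centers and shared covariance, guidance does not increase the differential entropy of DDIM. The second half is qualitative, and its extension to DDPM is posed as an open problem in their conclusion.

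Later work has broadened the first half. Li and Jiao (2025) and Jiao et al. (2025) show that guided DDPM lowers the expected reciprocal of the classifier probability for general data. Chidambaram et al. (2024) describe guided ODE trajectories for two one-dimensional components, and Cao et al. (2026) study the support of guided samples. Guided laws have been computed in closed form for Gaussian examples (Bradley and Nakkiran, 2024), and for the ODE sampler when a mixture is guided away from a single Gaussian (Pfrommer et al., 2026). Identities for the evolution of entropy and information have been used to design guidance schedules (Gao et al., 2026). To our knowledge, the entropy comparison for DDPM has remained open.

### 1.2 Stochastic sampling from Gaussian mixture models

We consider the data distribution
$$
p_*=\sum_{y'\in\mathcal Y}w_{y'}\,\mathsf N(\mu_{y'},\Sigma)\tag{1}
$$
on $\mathbb R^d$, where $\mathcal Y$ is finite, the weights are positive and $\Sigma\succ0$. The sampler is guided toward a fixed label $y$ with strength $\eta\ge0$.

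Along an ODE, entropy changes at a rate equal to the mean divergence of the drift. Guidance contributes a nonpositive divergence, and this explains the DDIM result. Along an SDE, the rate also contains the Fisher information of the current law, which tends to grow as the law concentrates. The noise therefore restores entropy faster in the guided sampler, and the sign of the divergence no longer decides the comparison. In Section 5 we show that the noise can win.

### 1.3 Overview of main contributions

- For every model (1) and every $\eta$, guidance reduces the entropy of DDPM started from the ideal initialization (Theorem 3.1). Our bound on the reduction is exact to first order in $\eta$ (Theorem 3.3).
- From the initialization $\mathsf N(0,I)$, entropy is reduced once the horizon $T$ exceeds a logarithmic threshold that depends only on $\Sigma$. For every horizon, the comparison holds up to an explicit error that decays as $e^{-4T}$ (Theorem 3.4).
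- For isotropic $\Sigma$, guidance concentrates the output in the majorization order, from any common initialization (Theorem 3.5). For every other $\Sigma$, there are a two-component GMM and a Gaussian initialization for which guidance raises the entropy (Proposition 5.1). The literal DDPM analogue of the DDIM theorem is thus false.
- The entropy reduction survives Euler discretization (Section 4).

The isotropic results adapt the entropic Kneser–Poulsen theorem of Aishwarya and Li (2025). Their argument requires isotropic noise, so general covariance needs a different method. Ours uses two classical tools. One is Efroimovich's (1979) inequality, in the log-Sobolev form explained by Aras et al. (2019). The other is the derivative formula of Bismut (1984) and Elworthy and Li (1994), with an adapted control as in Hairer and Mattingly (2006).

**Notation.** We write $h$ for differential entropy, $h_\alpha$ for Rényi entropy of order $\alpha$ (so $h_1=h$), and $\mathrm{MI}$ for mutual information. If $X$ has a density $f$ with $\sqrt f\in H^1$, its Fisher information matrix is $J(X)=\mathbb E[\nabla\log f(X)\nabla\log f(X)^\top]$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the nuclear norm is $\|\cdot\|_*$. For $M\succ0$ we set $\kappa(M)=\lambda_{\max}(M)/\lambda_{\min}(M)$. Gradients of kernels are taken in their first argument.

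## 2 Preliminaries

We use the continuous-time samplers of Wu et al. (2024), which reverse an Ornstein–Uhlenbeck process over a horizon $T>0$. Initial values are independent of the driving Brownian motion $B$.

### 2.1 The DDPM sampler without guidance

Define
$$
C_t=I+e^{-2(T-t)}(\Sigma-I),\qquad A_t=I-2C_t^{-1},\qquad b_t=2e^{-(T-t)}C_t^{-1}\mu_y .
$$
The unguided conditional sampler is
$$
d\bar z_t=(A_t\bar z_t+b_t)\,dt+\sqrt2\,dB_t .\tag{2}
$$
The *ideal initialization* is $\pi_*=\mathsf N(e^{-T}\mu_y,C_0)$. From it, $\bar z_t$ has covariance $C_t$ and $\bar z_T\sim\mathsf N(\mu_y,\Sigma)$. The *standard initialization* is $\mathsf N(0,I)$. Since $C_t$ stays positive definite slightly beyond $T$, the process (2) can be continued there.

Fix an end time $u$ with $C_u\succ0$, and put $\gamma_s=1-e^{-2(u-s)}$ for $s<u$. We have $\dot C_s=2(C_s-I)=2A_sC_s+2I$ and $C_s=e^{-2(u-s)}C_u+\gamma_sI$. Hence the fundamental matrix of (2) is $\Phi_{s,u}=e^{-(u-s)}C_uC_s^{-1}$, and the covariance of $\bar z_u$ given $\bar z_s$ is
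$$
2\int_s^u\Phi_{r,u}^2\,dr=C_u-\Phi_{s,u}^2C_s=2\sinh(u-s)\,\Phi_{s,u}.\tag{3}
$$
The Fisher information matrix of this transition with respect to its starting point is therefore
$$
P_s=\frac{\Phi_{s,u}}{2\sinh(u-s)}=\gamma_s^{-1}I-C_s^{-1}.\tag{4}
$$
Our analysis rests on the fact that the following two matrices are scalar for every $\Sigma$:
$$
C_s^{-1}+P_s=\gamma_s^{-1}I,\qquad A_s-2P_s=-\coth(u-s)\,I.\tag{5}
$$

### 2.2 Guided DDPM for Gaussian mixture models

Let $\psi_t(x)$ be minus the logarithm of the posterior probability of $y$ at noise level $T-t$. With exact scores, classifier guidance and classifier-free guidance both give
$$
d\bar x_t=\big(A_t\bar x_t+b_t-2\eta\nabla\psi_t(\bar x_t)\big)\,dt+\sqrt2\,dB_t .\tag{6}
$$
Under (1), $\psi_t$ is the logarithm of a sum of exponentials of affine functions, with slopes $e^{-(T-t)}C_t^{-1}(\mu_{y'}-\mu_y)$. Its derivatives are the posterior cumulants of these slopes, and in particular its Hessian is their posterior covariance. Every model (1) thus satisfies the following assumption, which is in force throughout.

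**Assumption 2.1.** Each $\psi_t$ is convex and smooth. Every spatial derivative of order at least one is bounded and jointly continuous on $[0,T]\times\mathbb R^d$.

**Remark 2.2.** Sections 3 and 4 need only Assumption 2.1 and a Gaussian target class. They also cover continuous nonnegative guidance schedules, and misspecified softmax classifiers whose affine logits vary continuously in time. The competing classes may be any laws $\nu*\mathsf N(0,\Sigma)$ with $\nu$ compactly supported.

By Girsanov's theorem, $\bar x_t$ has a density for $t>0$. If $\bar x_0$ has a finite second moment, then $h(\bar x_t)$ is well defined in $[-\infty,\infty)$.

## 3 Effect of guidance on the entropy of DDPM

We measure the contraction caused by guidance alone through the random matrices
$$
\partial_rU_{s,r}=-2\eta\nabla^2\psi_r(\bar x_r)\,U_{s,r},\qquad U_{s,s}=I.
$$
Convexity gives $\|U_{s,r}\|\le1$, so the following quantities are nonnegative:
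$$
\mathcal D(s,t)=\frac1{2\sinh^2(t-s)}\int_s^t\mathbb E\big[\|\Phi_{r,t}\|_F^2-\|\Phi_{r,t}U_{s,r}\|_F^2\big]\,dr,
$$
$$
\mathcal G(t)=\frac{1-e^{-2t}}2\,\mathcal D(0,t)+\int_0^t\mathcal D(s,t)\,ds .
$$
Both are strictly positive under (1) if $\eta>0$ and the centers are not all equal. Indeed, $\nabla^2\psi_r$ then vanishes nowhere, so $0<\det U_{s,r}<1$ for $r>s$.

### 3.1 Results for the ideal initialization

Our main theorem is stated below and proved in Appendix A.3.

**Theorem 3.1.** Let $\bar z_0\sim\pi_*$, and let $\bar x_0$ have finite second moment and finite Fisher information. For every $\eta\ge0$ and $t\in(0,T]$,
$$
h(\bar x_t)\le h(\bar z_t)-\mathcal G(t)+h(\bar x_0)-h(\bar z_0)+\frac{1-e^{-2t}}2\operatorname{tr}\big[J(\bar x_0)-J(\bar z_0)\big].
$$
In particular, if both samplers start from $\pi_*$, then
$$
h(\bar x_t)\le h(\bar z_t)-\mathcal G(t).
$$

At $t=T$, the guided output has smaller entropy than the target class $\mathsf N(\mu_y,\Sigma)$. No condition is placed on the centers, weights, covariance, dimension, horizon or guidance strength.

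We now outline the argument. Fix $u$ slightly larger than $t$, and let $\Xi$ be the result of running the unguided dynamics from $\bar x_t$ during $[t,u]$. This short step only supplies smoothness. For $s\le t$, let $p_s(x,\cdot)$ be the density of $\Xi$ given $\bar x_s=x$, and put
$$
\mathcal I_s=\mathbb E\big[\nabla\log p_s(\bar x_s,\Xi)\,\nabla\log p_s(\bar x_s,\Xi)^\top\big].
$$
This matrix measures the sensitivity of the output to the state at time $s$. Without guidance it equals $P_s$.

**Lemma 3.2.** If $\bar x_0$ has a finite second moment, then
$$
h(\Xi)=h(\Xi\mid\bar x_t)+\int_0^t\operatorname{tr}\mathcal I_s\,ds+\mathrm{MI}(\bar x_0;\Xi),\tag{7}
$$
and for every $s\in[0,t]$,
$$
P_s-\mathcal I_s\succeq\frac1{2\sinh^2(u-s)}\int_s^u\mathbb E\big[\Phi_{r,u}^2-U_{s,r\wedge t}^\top\Phi_{r,u}^2U_{s,r\wedge t}\big]\,dr.\tag{8}
$$

Identity (7) is of de Bruijn type. To prove (8), we perturb $\bar x_s$ and steer the perturbation back toward zero with the feedback $-2P_r$. By the second identity in (5), this feedback replaces the anisotropic drift with a scalar one, leaving only the contraction $U_{s,r}$.

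The right side of (8) need not be positive semidefinite, but its trace is nonnegative. This handles the integral in (7). Efroimovich's inequality bounds the last term of (7) by a weighted trace of $\mathcal I_0$, and the first identity in (5) makes the weight scalar.

The next result, proved in Appendix A.4, shows that $\mathcal G(t)$ cannot be replaced by a larger multiple of itself.

**Theorem 3.3.** Let both samplers start from $\pi_*$, and fix $t\in(0,T]$. As $\eta\to0$, both $h(\bar z_t)-h(\bar x_t)$ and $\mathcal G(t)$ equal
$$
2\eta\int_0^te^{-(t-s)}\,\mathbb E\operatorname{tr}\big[\Phi_{s,t}\nabla^2\psi_s(\bar z_s)\big]\,ds+O(\eta^2).
$$

### 3.2 Results for the standard initialization

From $\mathsf N(0,I)$, the weight in Efroimovich's inequality is no longer scalar. The matrix $U_{0,r}$ could then increase the weighted trace by rotating its input. We show that such a rotation requires a loss of volume, which dominates when the weight is close to scalar. The proof is in Appendix A.5.

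**Theorem 3.4.** Let both samplers start from $\mathsf N(0,I)$. The following hold for every $\eta\ge0$ and $t\in(0,T]$.

1. If
$$
8\sinh^2T>(d+1)\big(\kappa(\Sigma)^2-1\big)\big(\lambda_{\max}(\Sigma)-\lambda_{\min}(\Sigma)\big),\tag{9}
$$
then $h(\bar x_t)\le h(\bar z_t)-\int_0^t\mathcal D(s,t)\,ds$.

2. For every $T>0$,
$$
h(\bar x_t)\le h(\bar z_t)-\mathcal G(t)+\frac{e^{-4T}\|\Sigma-I\|_F^2}{4(1-e^{-2T})}.
$$

Condition (9) does not involve the centers, the weights or $\eta$, and it is automatic for isotropic $\Sigma$. If $d=1000$ and the eigenvalues of $\Sigma$ lie in $[0.1,10]$, it holds for all $T\ge9$.

### 3.3 Special case: GMM with isotropic covariance

For scalar $\Sigma$, we can allow any initialization and strengthen the conclusion. The proof, in Appendix A.6, applies the divergence computation of Aishwarya and Li (2025, Theorem 1.6) to an interpolation between the two samplers.

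**Theorem 3.5.** Let $\Sigma=\sigma^2I$, and let $\bar x_0$ and $\bar z_0$ have the same law. For $t\in(0,T]$, let $\rho$ and $\rho^0$ be the densities of $\bar x_t$ and $\bar z_t$. Then
$$
\int(\rho-\lambda)_+\ge\int(\rho^0-\lambda)_+\qquad\text{for all }\lambda\ge0.\tag{10}
$$
If the initial law has a finite second moment, then $h_\alpha(\bar x_t)\le h_\alpha(\bar z_t)$ for all $\alpha\in(0,\infty]$.

Inequality (10) says that, for each prescribed volume, the most likely set of that volume carries at least as much mass under guidance.

## 4 Effect of guidance on the discretized sampler

Let $\delta=T/K$, $t_k=k\delta$ and $L_k=I+\delta A_{t_k}$. The Euler scheme for (6) is
$$
\bar X_{k+1}=L_k\bar X_k+\delta b_{t_k}-2\delta\eta\nabla\psi_{t_k}(\bar X_k)+\sqrt{2\delta}\,W_k,
$$
with independent $W_k\sim\mathsf N(0,I)$. Write $\bar Z_k$ for the scheme with $\eta=0$, and let $\Lambda=\sup_{t,x}\|\nabla^2\psi_t(x)\|$. Under (1),
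$$
\Lambda\le\frac{\max_{y'}\|\mu_{y'}\|^2}{(\lambda_{\min}(\Sigma)\wedge1)^2}.
$$
Both theorems below are proved in Appendix B.

**Theorem 4.1.** Suppose that both chains start from $\pi_*$, or that both start from $\mathsf N(0,I)$ and (9) holds. There is $\delta_*>0$, depending only on $(\Sigma,T)$, such that whenever $\delta\le\delta_*$ and $\delta\eta\Lambda\le1/8$,
$$
h(\bar X_n)\le h(\bar Z_n)\qquad\text{for all }1\le n\le K.
$$

The conclusion has no discretization error. The restriction on $\delta\eta$ has the same form as the one that Wu et al. (2024, Section 5) use for discretized DDIM.

**Theorem 4.2.** Let $\Sigma=\sigma^2I$, so that $L_k=\ell_kI$, and suppose that $\delta\eta\Lambda<\ell_k$ for all $k$. If both chains start from the same law with finite second moment, then $h_\alpha(\bar X_n)\le h_\alpha(\bar Z_n)$ for all $1\le n\le K$ and $\alpha\in(0,\infty]$.

## 5 An example where guidance raises entropy

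For DDIM, Theorem 4.2 of Wu et al. (2024) applies to every common initial density of finite entropy. For DDPM, a restriction on the initialization is necessary whenever the covariance is anisotropic.

**Proposition 5.1.** Let $T>0$, and let $\Sigma\succ0$ not be a multiple of $I$. There exist $\mu\in\mathbb R^d$ and $Q\succ0$ with the following property. Take $p_*=\frac12\mathsf N(\mu,\Sigma)+\frac12\mathsf N(-\mu,\Sigma)$, guide toward the first component, and start both samplers from $\mathsf N(0,Q)$. Then
$$
h(\bar x_T)>h(\bar z_T)\qquad\text{for all sufficiently small }\eta>0.
$$

The proof is in Appendix C. Together with Theorem 3.5, this identifies the isotropic covariances as exactly those for which entropy is reduced for all centers and all common initializations.

**The mechanism.** The initial law is a thin needle, and guidance acts almost entirely at the start. It compresses the needle obliquely, which shortens it but turns it toward a direction that the linear drift damps less. The injected noise erases the loss of thickness, while the gain from turning survives. DDIM injects no noise and retains the loss of volume.

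## 6 Conclusion and discussion

We have shown that guidance reduces the entropy of the DDPM sampler for Gaussian mixtures with any shared covariance, in continuous and in discrete time. Combined with the confidence results of Wu et al. (2024), this establishes both halves of the trade-off for stochastic sampling.

Some questions remain. For the standard initialization with a horizon violating (9), we prove the comparison only up to the error in Theorem 3.4, and we do not know whether that error can be removed. We also do not know whether Rényi entropies decrease for anisotropic $\Sigma$ under the ideal initialization. Finally, our results compare each $\eta$ with $\eta=0$ and do not assert monotonicity in $\eta$.

## References

- G. Aishwarya and D. Li (2025). The Kneser–Poulsen phenomena for entropy. *Int. Math. Res. Not.* arXiv:2409.03664.
- E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade (2019). A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582.
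- J.-M. Bismut (1984). *Large Deviations and the Malliavin Calculus*. Birkhäuser.
- A. Bradley and P. Nakkiran (2024). Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.
- R. Cao, Y. Wu and N. Chandramoorthy (2026). On the robustness of distribution support under diffusion guidance. arXiv:2605.07220.
- M. Chidambaram, K. Gatmiry, S. Chen, H. Lee and J. Lu (2024). What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074.
- P. Dhariwal and A. Nichol (2021). Diffusion models beat GANs on image synthesis. *NeurIPS*.
- S. Y. Efroimovich (1979). Information contained in a sequence of observations. *Probl. Inf. Transm.* 15.
- K. D. Elworthy and X.-M. Li (1994). Formulae for the derivatives of heat semigroups. *J. Funct. Anal.* 125.
- J. Gao et al. (2026). Opening the black box of classifier-free guidance via information bottleneck. arXiv:2610.13369.
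- L. Gross (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- M. Hairer and J. C. Mattingly (2006). Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.* 164.
- J. Ho, A. Jain and P. Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- J. Ho and T. Salimans (2022). Classifier-free diffusion guidance. arXiv:2207.12598.
- Y. Jiao, Y. Chen and G. Li (2025). Towards a unified framework for guided diffusion models. arXiv:2512.04985.
- G. Li and Y. Jiao (2025). Provable efficiency of guidance in diffusion models for general data distribution. arXiv:2505.01382.
- D. Pfrommer, C. Yuan, F. Permenter and A. Jadbabaie (2026). Understanding mode collapse in diffusion models under classifier-free guidance. arXiv:2611.33719.
- J. Song, C. Meng and S. Ermon (2021). Denoising diffusion implicit models. *ICLR*.
- A. J. Stam (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2.
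- Y. Wu, M. Chen, Z. Li, M. Wang and Y. Wei (2024). Theoretical insights for diffusion guidance: A case study for Gaussian mixture models. arXiv:2403.01639.

## A Proofs related to the continuous-time sampler

### A.1 Technical lemmas

The first lemma is a form of Efroimovich's inequality.

**Lemma A.1.** Let $X$ have finite second moment and finite Fisher information. Given $X=x$, let $\Xi$ have a positive density $p(x,\cdot)$ that is $C^1$ in $x$ and satisfies $\int\nabla p(x,\xi)\,d\xi=0$. Suppose that $\mathcal I=\mathbb E[\nabla\log p(X,\Xi)\nabla\log p(X,\Xi)^\top]$ is finite. Then for every $\Gamma\succ0$,
$$
\mathrm{MI}(X;\Xi)\le h(X)-\tfrac12\log\det(2\pi e\Gamma)+\tfrac12\operatorname{tr}\big[\Gamma(J(X)+\mathcal I)-I\big].
$$
Equality holds if the law of $X$ given $\Xi$ is Gaussian with covariance $\Gamma$.

*Proof.* The logarithmic Sobolev inequality (Stam, 1959; Gross, 1975) states that
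$$
h(Z)\ge\tfrac d2\log(2\pi e)+\tfrac12\operatorname{tr}[I-J(Z)]
$$
whenever $Z$ has finite second moment and Fisher information. Equality holds for Gaussians with covariance $I$. Apply this to $\Gamma^{-1/2}X$ conditionally on $\Xi$, and average.

If $f$ is the density of $X$, the posterior score is $\nabla\log f(X)+\nabla\log p(X,\Xi)$. The second term has mean zero given $X$, so the averaged posterior Fisher matrix is $J(X)+\mathcal I$. The claim follows from $\mathrm{MI}(X;\Xi)=h(X)-h(X\mid\Xi)$. ∎

The second lemma quantifies the cost of a rotation.

**Lemma A.2.** Suppose that $U\in\mathbb R^{d\times d}$ and $\tau\ge0$ satisfy
$$
\|U\|\le1,\qquad|\det U|\le e^{-\tau},\qquad\|I-U\|_*\le\tau.\tag{11}
$$
Then for all $\Gamma,M\succ0$,
$$
\operatorname{tr}[\Gamma(M-U^\top MU)]\ge\lambda_{\min}(\Gamma)\lambda_{\min}(M)\,(1-e^{-2\tau})\Big[1-\frac{d+1}2(\kappa(\Gamma)-1)(\kappa(M)-1)\Big].
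$$

*Proof.* Normalize both smallest eigenvalues to one. Put $g=\kappa(\Gamma)-1$, $M'=M-I$ and $m=\|M'\|=\kappa(M)-1$. The singular values $s_i$ of $U$ lie in $[0,1]$, so
$$
\operatorname{tr}[\Gamma(I-U^\top U)]\ge\sum_i(1-s_i^2)\ge1-\prod_is_i^2\ge1-e^{-2\tau}.
$$
The matrix $Z=M'-U^\top M'U$ satisfies $\operatorname{tr}Z\ge0$ and $\|Z\|\le m$. Since also $Z=(I-U)^\top M'+U^\top M'(I-U)$,
$$
\|Z\|_*\le m\min(d,2\tau)\le m(d+1)\frac{2\tau}{1+2\tau}\le m(d+1)(1-e^{-2\tau}).
$$
Finally, $\|\Gamma-(1+g/2)I\|\le g/2$, so $\operatorname{tr}[\Gamma Z]\ge-\frac g2\|Z\|_*$. Adding the two lower bounds proves the lemma. ∎

Condition (11) holds for $U_{s,r}$ with $\tau=2\eta\int_s^r\operatorname{tr}\nabla^2\psi_q(\bar x_q)\,dq$. This follows from Liouville's formula and from $\|HU\|_*\le\operatorname{tr}H$ for $H\succeq0$ and $\|U\|\le1$. By telescoping, (11) also holds for any product of matrices $I-H_i$ with $0\preceq H_i\preceq I$, with $\tau=\sum_i\operatorname{tr}H_i$.

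### A.2 Proof of Lemma 3.2

Let $(\mathcal F_s)$ be the filtration generated by $\bar x_0$ and $B$. The kernel $p_t$ is a nondegenerate Gaussian kernel, and $p_s(x,\xi)=\mathbb E[p_t(\bar x_t,\xi)\mid\bar x_s=x]$. The drift in (6) has bounded spatial derivatives of all orders. For fixed $\xi$, the function $p_s(x,\xi)$ is therefore positive, bounded and $C^{1,2}$, has bounded spatial derivatives, and solves the backward Kolmogorov equation. Hence $m_s=p_s(\bar x_s,\xi)$ is a bounded positive martingale with
$$
dm_s=\sqrt2\,\langle\nabla p_s(\bar x_s,\xi),dB_s\rangle.\tag{12}
$$

**Proof of the first claim.** Itô's formula gives
$$
\mathbb E[m_t\log m_t]-\mathbb E[m_0\log m_0]=\mathbb E\int_0^t\frac{\|\nabla p_s(\bar x_s,\xi)\|^2}{p_s(\bar x_s,\xi)}\,ds.
$$
Here we localize, and then use bounded convergence on the left and monotone convergence on the right. Now integrate over $\xi$. The terms on the left are absolutely integrable, because the densities are uniformly bounded and $\Xi$ has a finite second moment. We obtain
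$$
h(\Xi\mid\bar x_0)-h(\Xi\mid\bar x_t)=\int_0^t\operatorname{tr}\mathcal I_s\,ds,
$$
which is (7).

**Proof of the second claim.** Fix $v\in\mathbb R^d$, and for $r\in[s,t]$ define the bounded adapted process
$$
v_r=\frac{\sinh(u-r)}{\sinh(u-s)}\,U_{s,r}v.
$$
By (5),
$$
\dot v_r=\big(A_r-2\eta\nabla^2\psi_r(\bar x_r)\big)v_r-2P_rv_r.
$$
The Jacobian $D_r=\partial\bar x_r/\partial\bar x_s$ solves $\dot D_r=(A_r-2\eta\nabla^2\psi_r(\bar x_r))D_r$ with $D_s=I$. Both $D_r$ and its inverse are bounded by deterministic constants, and
$$
\frac d{dr}(D_r^{-1}v_r)=-2D_r^{-1}P_rv_r.
$$
Differentiating the definition of $p_r$ under the expectation gives
$$
D_r^\top\nabla p_r(\bar x_r,\xi)=\mathbb E\big[D_t^\top\nabla p_t(\bar x_t,\xi)\mid\mathcal F_r\big],
$$
so the left side is a bounded martingale. The same formula and Fubini's theorem give $\int\nabla p_r(x,\xi)\,d\xi=0$, as required in Lemma A.1.

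Pair this martingale with $D_r^{-1}v_r$ and apply the product rule. This yields
$$
\langle\nabla p_s(\bar x_s,\xi),v\rangle=\mathbb E\Big[\langle\nabla p_t(\bar x_t,\xi),v_t\rangle+2\int_s^t\langle\nabla p_r(\bar x_r,\xi),P_rv_r\rangle\,dr\;\Big|\;\mathcal F_s\Big].
$$
By (12) and the Itô isometry, the right side equals $\mathbb E[p_t(\bar x_t,\xi)S(\xi)\mid\mathcal F_s]$, where
$$
S(\xi)=\langle\nabla\log p_t(\bar x_t,\xi),v_t\rangle+\sqrt2\int_s^t\langle P_rv_r,dB_r\rangle.
$$
Since $p_t(\bar x_t,\cdot)$ is the density of $\Xi$ given $\mathcal F_t$, Bayes' rule gives
$$
\langle\nabla\log p_s(\bar x_s,\Xi),v\rangle=\mathbb E[S(\Xi)\mid\mathcal F_s,\Xi].
$$
Given $\mathcal F_t$, the vector $\nabla\log p_t(\bar x_t,\Xi)$ is centered with covariance $P_t$. The two terms of $S(\Xi)$ are thus orthogonal, and Jensen's inequality gives
$$
v^\top\mathcal I_sv\le\mathbb E[v_t^\top P_tv_t]+2\int_s^t\mathbb E\|P_rv_r\|^2dr=\frac1{2\sinh^2(u-s)}\int_s^u\mathbb E\|\Phi_{r,u}U_{s,r\wedge t}v\|^2\,dr.
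$$
The equality uses (4), and (3) for the integral over $[t,u]$. By the same two formulas, the last expression equals $v^\top P_sv$ when $U$ is replaced by $I$. Subtracting proves (8). ∎

### A.3 Proof of Theorem 3.1

Lemmas 3.2 and A.1 give, for every $\Gamma\succ0$,
$$
h(\Xi)\le h(\Xi\mid\bar x_t)+\int_0^t\operatorname{tr}\mathcal I_s\,ds+h(\bar x_0)-\tfrac12\log\det(2\pi e\Gamma)+\tfrac12\operatorname{tr}\big[\Gamma(J(\bar x_0)+\mathcal I_0)-I\big].\tag{13}
$$
Suppose that $\bar z_0$ is Gaussian with covariance $Q\succ0$. Its law given $\bar z_u$ is Gaussian with covariance $\Gamma=(Q^{-1}+P_0)^{-1}$. For this $\Gamma$, the unguided version of (13) is an equality. Moreover, $h(\Xi\mid\bar x_t)=h(\bar z_u\mid\bar z_t)$. Subtracting gives
$$
\begin{aligned}
h(\Xi)-h(\bar z_u)\le{}&h(\bar x_0)-h(\bar z_0)+\tfrac12\operatorname{tr}\big[\Gamma(J(\bar x_0)-J(\bar z_0))\big]\\
&-\tfrac12\operatorname{tr}[\Gamma(P_0-\mathcal I_0)]-\int_0^t\operatorname{tr}(P_s-\mathcal I_s)\,ds.
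\end{aligned}\tag{14}
$$
For the ideal initialization, $Q=C_0$, and (5) gives $\Gamma=(1-e^{-2u})I$.

We now let $u\downarrow t$. The vector $\Xi$ is the sum of $\Phi_{t,u}\bar x_t$ and an independent Gaussian, so
$$
h(\Xi)\ge h(\bar x_t)+\log\det\Phi_{t,u}.
$$
Also $\Phi_{t,u}\to I$ and $h(\bar z_u)\to h(\bar z_t)$. The trace of the integrand in (8) is nonnegative. Hence $\operatorname{tr}(P_s-\mathcal I_s)\ge0$, and Fatou's lemma gives
$$
\liminf_{u\downarrow t}\operatorname{tr}(P_s-\mathcal I_s)\ge\mathcal D(s,t)\qquad(s<t).
$$
A second application of Fatou's lemma, to the integral in (14), completes the proof. ∎

### A.4 Proof of Theorem 3.3

We first derive an expansion that is also used in Appendix C. Start both samplers from the same nondegenerate Gaussian vector, drive them by the same $B$, and let $Q_s=\operatorname{Cov}(\bar z_s)$. We claim that
$$
h(\bar x_t)-h(\bar z_t)=-2\eta\int_0^t\mathbb E\operatorname{tr}\big[\Phi_{s,t}Q_t^{-1}\Phi_{s,t}Q_s\nabla^2\psi_s(\bar z_s)\big]\,ds+O(\eta^2).\tag{15}
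$$
Variation of constants and Assumption 2.1 give
$$
\bar x_t-\bar z_t=-2\eta\int_0^t\Phi_{s,t}\nabla\psi_s(\bar x_s)\,ds=-2\eta\int_0^t\Phi_{s,t}\nabla\psi_s(\bar z_s)\,ds+O(\eta^2),
$$
with a deterministic bound on the remainder.

Let $\varphi$ be the density of $\bar z_t$. Then $h(\bar x_t)=-\mathbb E\log\varphi(\bar x_t)-\mathrm{KL}(\bar x_t\,\|\,\bar z_t)$. By Girsanov's theorem, the divergence is at most $\eta^2t\sup\|\nabla\psi\|^2$. Since $\log\varphi$ is quadratic,
$$
h(\bar x_t)-h(\bar z_t)=\mathbb E\big\langle Q_t^{-1}(\bar z_t-\mathbb E\bar z_t),\,\bar x_t-\bar z_t\big\rangle+O(\eta^2).
$$
We have $\mathbb E[\bar z_t-\mathbb E\bar z_t\mid\bar z_s]=\Phi_{s,t}(\bar z_s-\mathbb E\bar z_s)$, and Gaussian integration by parts gives
$$
\mathbb E[(\bar z_s-\mathbb E\bar z_s)\nabla\psi_s(\bar z_s)^\top]=Q_s\,\mathbb E\nabla^2\psi_s(\bar z_s).
$$
This proves (15). For the ideal initialization, $\Phi_{s,t}Q_t^{-1}\Phi_{s,t}Q_s=e^{-(t-s)}\Phi_{s,t}$, which gives the expansion of the entropy difference.

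To expand $\mathcal G(t)$, note that
$$
I-U_{s,r}U_{s,r}^\top=4\eta\int_s^r\nabla^2\psi_q(\bar z_q)\,dq+O(\eta^2(r-s)).
$$
By Fubini's theorem and (3), uniformly in $s<t$,
$$
\mathcal D(s,t)=\frac{2\eta}{\sinh^2(t-s)}\int_s^t\sinh(t-q)\,\mathbb E\operatorname{tr}[\Phi_{q,t}\nabla^2\psi_q(\bar z_q)]\,dq+O(\eta^2).
$$
The expansion of $\mathcal G(t)$ now follows from the identity
$$
\frac{1-e^{-2t}}{2\sinh^2t}+\int_0^q\frac{ds}{\sinh^2(t-s)}=\coth(t-q)-1=\frac{e^{-(t-q)}}{\sinh(t-q)}.\qquad∎
$$

### A.5 Proof of Theorem 3.4

**Proof of the first claim.** Use (14) with $\Gamma=(I+P_0)^{-1}$. The eigenvalues of $C_0$ are at least $1-e^{-2T}$. By (4),
$$
\kappa(\Gamma)-1\le\frac1{\lambda_{\min}(C_0)}-\frac1{\lambda_{\max}(C_0)}\le\frac{\lambda_{\max}(\Sigma)-\lambda_{\min}(\Sigma)}{4\sinh^2T}.\tag{16}
$$
The eigenvalues of $\Phi_{r,u}$ are proportional to $c/(e^{-2(u-r)}c+\gamma_r)$, where $c$ ranges over the eigenvalues of $C_u$. Both this fraction and its denominator increase with $c$. Therefore
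$$
\kappa(\Phi_{r,u})\le\kappa(C_u),\qquad\text{and}\qquad\kappa(C_u)\le\kappa(\Sigma)\ \text{ if }u\le T.\tag{17}
$$
Condition (9) is strict and $\kappa(C_u)$ is continuous in $u$. For $u$ close enough to $t$, we thus have
$$
(d+1)(\kappa(\Gamma)-1)(\kappa(\Phi_{r,u}^2)-1)<2\qquad\text{for all }r\in[0,u].
$$
Lemma A.2 and (8) now give $\operatorname{tr}[\Gamma(P_0-\mathcal I_0)]\ge0$. Drop this term from (14), and let $u\downarrow t$ as in Appendix A.3.

**Proof of the second claim.** Use (13) with $\Gamma=\gamma_0I$ for both samplers. For the unguided sampler, the right side exceeds the left by
$$
\tfrac12\big[\operatorname{tr}E-\log\det(I+E)\big],\qquad E=\gamma_0(I+P_0)-I=\gamma_0e^{-2T}(\Sigma-I)C_0^{-1}.
$$
Subtract and let $u\downarrow t$. This bounds $h(\bar x_t)-h(\bar z_t)+\mathcal G(t)$ by the same quantity with $\gamma_0=1-e^{-2t}\le\lambda_{\min}(C_0)$.

The eigenvalues $e_i$ of $E$ then satisfy $|e_i|\le e^{-2T}|\lambda_i(\Sigma)-1|$ and $e_i\ge-e^{-2T}$. Summing the inequalities
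$$
e_i-\log(1+e_i)=\int_0^{e_i}\frac{x\,dx}{1+x}\le\frac{e_i^2}{2(1-e^{-2T})}
$$
proves the claim. ∎

### A.6 Proof of Theorem 3.5

Fix $\epsilon>0$ and an independent $G\sim\mathsf N(0,I)$. Let $k_s(x,\cdot)$ be the density of $\bar z_t+\sqrt\epsilon\,G$ given $\bar z_s=x$. Since $\Sigma$ is scalar, it is the density of $\mathsf N(\phi_sx+c_s,n_sI)$ for a vector $c_s$ and scalars $\phi_s>0$ and $n_s\ge\epsilon$.

Put $f_s(\xi)=\mathbb E\,k_s(\bar x_s,\xi)$. This is the smoothed output density when guidance is switched off at time $s$. In particular, $f_0=\rho^0*\mathsf N(0,\epsilon I)$ and $f_t=\rho*\mathsf N(0,\epsilon I)$.

The kernel $k_s$ solves the unguided backward equation and satisfies $\nabla_xk_s=-\phi_s\nabla_\xi k_s$. Itô's formula therefore gives
$$
\partial_sf_s+\operatorname{div}(f_sw_s)=0,\qquad w_s(\xi)=-2\eta\phi_s\,\mathbb E_\xi[\nabla\psi_s(X)].
$$
Under $\mathbb E_\xi$, the vector $X$ has the law of $\bar x_s$ reweighted by $k_s(\cdot,\xi)/f_s(\xi)$. Let $X'$ be an independent copy of $X$. Differentiating the weight and using convexity, we get
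$$
\operatorname{div}w_s(\xi)=-\frac{\eta\phi_s^2}{n_s}\,\mathbb E_\xi\big\langle\nabla\psi_s(X)-\nabla\psi_s(X'),\,X-X'\big\rangle\le0.
$$
These differentiations are justified because $\nabla\psi_s$, $k_s$ and the spatial derivatives of $k_s$ are bounded. For the same reason, $f$ is $C^1$, the field $w$ is bounded, and $w$ and $\nabla w$ are jointly continuous.

The flow $\Psi_s$ of $w$ thus consists of $C^1$ diffeomorphisms of $\mathbb R^d$. They satisfy $0<\det\nabla\Psi_s\le1$ and $f_s(\Psi_s)\det\nabla\Psi_s=f_0$. Changing variables gives
$$
\int(f_t-\lambda)_+=\int(f_0-\lambda\det\nabla\Psi_t)_+\ge\int(f_0-\lambda)_+.
$$
As $\epsilon\to0$, we have $f_t\to\rho$ and $f_0\to\rho^0$ in $L^1$, and (10) follows.

Inequality (10) gives the case $\alpha=\infty$ directly. It is also equivalent to $\int(\rho\wedge\lambda)\le\int(\rho^0\wedge\lambda)$. The other orders follow by integrating the identities
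$$
x^\alpha=\alpha(\alpha-1)\int_0^\infty(x-\lambda)_+\lambda^{\alpha-2}d\lambda\quad(\alpha>1),
$$
$$
x^\alpha=\alpha(1-\alpha)\int_0^\infty(x\wedge\lambda)\lambda^{\alpha-2}d\lambda\quad(0<\alpha<1),
$$
$$
-x\log x=\int_0^1(x\wedge\lambda)\frac{d\lambda}\lambda-x-\int_1^\infty(x-\lambda)_+\frac{d\lambda}\lambda.
$$
In the last identity, the finite second moment makes the first term integrable. ∎

## B Proofs related to the discretized sampler

### B.1 Proof of Theorem 4.1

Fix $n$, and let $Q\in\{C_0,I\}$ be the initial covariance. In this proof, $\delta$ is small in terms of $(\Sigma,T)$, and the constants in $O(\cdot)$ depend only on $(\Sigma,T)$. In particular, $L_k\succ0$. Put $H_k=2\delta\eta\nabla^2\psi_{t_k}(\bar X_k)$, so that $0\preceq H_k\preceq I/4$.

Define $N_n=0$ and $N_k=L_k^{-2}(2\delta I+N_{k+1})$. The Fisher matrix of the unguided transition from step $k$ to step $n$ is $N_k^{-1}$. For $k\le n-2$, set
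$$
R_k=L_k(I+2\delta N_{k+1}^{-1})^{-1},\qquad M_k=\frac{(L_k-R_k)^2}{2\delta}=2\delta L_k^{-2}N_k^{-2}.
$$
These satisfy $N_k^{-1}=M_k+R_k^2N_{k+1}^{-1}$. For the last step, set $R_{n-1}=L_{n-1}$, $M_{n-1}=0$ and $M_n=I/(2\delta)$. Finally, let
$$
\Gamma_0=(Q^{-1}+N_0^{-1})^{-1},\qquad\Gamma_j=\big((2\delta)^{-1}I+N_j^{-1}\big)^{-1}\quad(1\le j\le n-1).
$$
All these deterministic matrices are functions of $\Sigma$, so they commute.

**Step 1: reduction to a matrix inequality.** For $k\le n-1$, let $p_k(x,\cdot)$ be the density of $\bar X_n$ given $\bar X_k=x$, and let $\mathcal I_k(x)$ be its Fisher matrix in $x$. As in Appendix A.2, these kernels satisfy the hypotheses of Lemma A.1. The last transition is Gaussian, so
$$
\mathcal I_{n-1}(\bar X_{n-1})=(R_{n-1}-H_{n-1})M_n(R_{n-1}-H_{n-1}).
$$
For $k\le n-2$, the Jacobian of step $k$ is $L_k-H_k=(R_k-H_k)+(L_k-R_k)$. Differentiate $p_k(x,\xi)=\mathbb E[p_{k+1}(\bar X_{k+1},\xi)\mid\bar X_k=x]$, and integrate the second part by parts in $W_k$. Bayes' rule then shows that $\langle\nabla\log p_k(\bar X_k,\bar X_n),v\rangle$ is the conditional expectation, given $(\bar X_k,\bar X_n)$, of
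$$
\big\langle\nabla\log p_{k+1}(\bar X_{k+1},\bar X_n),(R_k-H_k)v\big\rangle+(2\delta)^{-1/2}\big\langle W_k,(L_k-R_k)v\big\rangle.
$$
The first term is centered given $(\bar X_k,W_k)$. By Jensen's inequality,
$$
\mathcal I_k(\bar X_k)\preceq M_k+(R_k-H_k)\,\mathbb E[\mathcal I_{k+1}(\bar X_{k+1})\mid\bar X_k]\,(R_k-H_k).
$$
Put $G_{jk}=(R_{k-1}-H_{k-1})\cdots(R_j-H_j)$, with $G_{jj}=I$. Iterating gives
$$
\mathbb E\,\mathcal I_j(\bar X_j)\preceq\sum_{k=j}^n\mathbb E[G_{jk}^\top M_kG_{jk}].
$$
The right side equals $N_j^{-1}$ when all $H_i$ vanish.

By the Markov property,
$$
h(\bar X_n)=h(\bar X_n\mid\bar X_{n-1})+\mathrm{MI}(\bar X_0;\bar X_n)+\sum_{j=1}^{n-1}\mathrm{MI}(\bar X_j;\bar X_n\mid\bar X_{j-1}).
$$
Apply Lemma A.1 with $\Gamma_j$ to the term indexed by $j$, conditionally on $\bar X_{j-1}$ when $j\ge1$. Each application is an equality for the unguided chain. Hence
$$
h(\bar X_n)-h(\bar Z_n)\le\frac12\sum_{j=0}^{n-1}\operatorname{tr}\big[\Gamma_j\big(\mathbb E\,\mathcal I_j(\bar X_j)-N_j^{-1}\big)\big].
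$$
It now suffices to show that each $\operatorname{tr}[\Gamma_jG_{jk}^\top M_kG_{jk}]$ is at most its value at $H\equiv0$. We may assume $k\ne n-1$, since $M_{n-1}=0$.

**Step 2: approximate isotropy.** Use (3)–(5) with $u=t_n$. We have
$$
N_k=2\delta\sum_{i=k}^{n-1}(L_k\cdots L_i)^{-2},\qquad P_{t_k}^{-1}=2\int_{t_k}^u\Phi_{t_k,r}^{-2}\,dr.
$$
For $r\in[t_i,t_{i+1}]$, the product $L_k\cdots L_i$ equals $(I+O(\delta))\Phi_{t_k,r}$. Comparing eigenvalue by eigenvalue gives $N_k^{-1}=(I+O(\delta))P_{t_k}$.

Let $\beta_k=\delta\coth(u-t_k)$, which lies between $\delta$ and $\delta+1/(n-k)$. By (5), $2\delta P_{t_k}=\beta_kI+\delta A_{t_k}$. For $1\le k\le n-1$, it follows that
$$
I+2\delta N_k^{-1}=(1+\beta_k)\big(L_{k-1}+O(\delta\beta_k)\big),\qquad R_{k-1}=\frac{I+O(\delta\beta_k)}{1+\beta_k}.\tag{18}
$$
Also $R_{n-1}=I+O(\delta)$. Write $R_i=r_i(I-E_i)$ with $r_i=\|R_i\|$. Then
$$
r_i\ge\tfrac13,\qquad E_i\succeq0,\qquad\epsilon:=\sum_{i<n}\|E_i\|=O(\delta\log(1/\delta)),
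$$
and we may assume $\epsilon\le1/4$.

By (18), $\kappa(\Gamma_j)=1+O(\delta)$ for $j\ge1$. We also have $\Gamma_0^{-1}=(I+O(\delta))(Q^{-1}+P_0)$, and (17) gives $\kappa(M_k)\le(1+O(\delta))\kappa(\Sigma)^2$. Use (5) when $Q=C_0$, and use (9) with (16) when $Q=I$. In both cases these condition numbers are $O(1)$, and there is $c_0=c_0(\Sigma,T)>0$ such that
$$
1-\frac{d+1}2(\kappa(\Gamma_j)-1)(\kappa(M_k)-1)\ge c_0.\tag{19}
$$

**Step 3: absorbing the anisotropy.** Fix $j<k$. Let $\tilde H_i=H_i/r_i\preceq\frac34I$ and $\tau=\sum_{i=j}^{k-1}\operatorname{tr}\tilde H_i$. For $a,b\in[0,1]$, define
$$
G(a,b)=\prod_{i=j}^{k-1}(I-aE_i-b\tilde H_i),\qquad g(a,b)=\frac{\operatorname{tr}[\Gamma_jG(a,b)^\top M_kG(a,b)]}{\lambda_{\min}(\Gamma_j)\lambda_{\min}(M_k)},
$$
with the factors ordered as in $G_{jk}$. We must prove $g(1,1)\le g(1,0)$.

Every factor is a contraction, so $\|\partial_aG\|\le\epsilon$, $\|\partial_bG\|\le\tau$ and $\|\partial_a\partial_bG\|\le\epsilon\tau$. Consequently, $\partial_ag=O(\epsilon)$ and $\partial_a\partial_bg=O(\epsilon\tau)$. These two bounds give
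$$
g(1,1)-g(1,0)\le g(0,1)-g(0,0)+O(\epsilon)\min(1,\tau).
$$
By Lemma A.2 and (19),
$$
g(0,1)-g(0,0)\le-c_0(1-e^{-2\tau})\le-\tfrac{c_0}2\min(1,\tau).
$$
Since $\epsilon\to0$ as $\delta\to0$, uniformly in $n$, we obtain $g(1,1)\le g(1,0)$ for all $\delta\le\delta_*(\Sigma,T)$. ∎

### B.2 Proof of Theorem 4.2

We use Theorem 1.5 of Aishwarya and Li (2025). It states that if $F:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz, $\mathbb E\|X\|<\infty$, and $G\sim\mathsf N(0,I)$ is independent of $X$, then
$$
h_\alpha(F(X)+\sqrt s\,G)\le h_\alpha(X+\sqrt s\,G)\qquad\text{for all }s>0,\ \alpha\in[0,\infty].
$$

The step-size condition makes $F_j(x)=x-2\delta\eta\ell_j^{-1}\nabla\psi_{t_j}(x)$ a 1-Lipschitz map. Let $\Xi_j$ be the $n$-th iterate when guidance is used only in the first $j$ steps. For $j<n$, there are scalars $c,s>0$ and a vector $c'$ such that
$$
\Xi_j\overset d=c(\bar X_j+\sqrt s\,G)+c',\qquad\Xi_{j+1}\overset d=c(F_j(\bar X_j)+\sqrt s\,G)+c'.
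$$
Thus $h_\alpha(\Xi_{j+1})\le h_\alpha(\Xi_j)$. The theorem follows, since $\Xi_0\overset d=\bar Z_n$ and $\Xi_n=\bar X_n$. ∎

## C Proof of Proposition 5.1

Write $\mu=R\nu$, where the vector $\nu$ and the large scalar $R$ are chosen below. Put $\theta_s=2e^{-(T-s)}C_s^{-1}\nu$. Then $b_s=R\theta_s$ and $\psi_s(x)=\log(1+e^{-R\langle\theta_s,x\rangle})$. Hence
$$
\nabla^2\psi_s(x)=R^2g(R\langle\theta_s,x\rangle)\,\theta_s\theta_s^\top,\qquad g(\ell)=\frac{e^\ell}{(1+e^\ell)^2}\le e^{-|\ell|}.
$$
Let $\ell_s=R\langle\theta_s,\bar z_s\rangle$ and $\chi(s)=-\theta_s^\top\Phi_{s,T}Q_T^{-1}\Phi_{s,T}Q_s\theta_s$. The function $\chi$ is continuous and does not depend on $R$. By (15),
$$
h(\bar x_T)-h(\bar z_T)=2\eta R^2\int_0^T\chi(s)\,\mathbb Eg(\ell_s)\,ds+O(\eta^2).\tag{20}
$$
It suffices to make this integral positive.

**Choice of $Q$ and $\nu$.** Use (4) with $u=T$. Since $Q_T=\Phi_{0,T}(Q+P_0^{-1})\Phi_{0,T}$,
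$$
\chi(0)=-\theta_0^\top(Q+P_0^{-1})^{-1}Q\,\theta_0.
$$
The matrix $P_0$ is not scalar, so there is a vector $q$ such that $q$ and $P_0q$ are linearly independent. Choose $\nu$ so that $\langle\theta_0,q\rangle=1$ and $\langle\theta_0,P_0q\rangle=-1$. At $Q=qq^\top$, the last display equals
$$
-\frac{\langle\theta_0,P_0q\rangle\langle q,\theta_0\rangle}{1+q^\top P_0q}>0.
$$
It stays positive for $Q=qq^\top+\epsilon I$ with $\epsilon>0$ small. Fix such a $Q$. By continuity, $\chi$ is bounded below by a positive constant on some interval $[0,s_0]$ with $s_0>0$.

**Choice of $R$.** Since $\theta_s=\Phi_{0,s}^{-1}\theta_0$, equation (2) gives
$$
d\ell_s=R^2\|\theta_s\|^2ds+\sqrt2R\langle\theta_s,dB_s\rangle.
$$
With $a_s=\int_0^s\|\theta_r\|^2dr$, it follows that
$$
\ell_s\sim\mathsf N\big(R^2a_s,\;R^2(\theta_0^\top Q\theta_0+2a_s)\big).
$$
Below, $c$ and $C$ denote positive constants independent of $R$, and $R\ge\max(1,1/s_0)$.

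For $s\le1/R$, the mean of $\ell_s$ is $O(R)$ and its standard deviation is of order $R$. Hence $\mathbb Eg(\ell_s)\ge g(1)\,\mathbb P(|\ell_s|\le1)\ge c/R$. For $s\ge s_0$,
$$
\mathbb Eg(\ell_s)\le e^{-R^2a_s/2}+\mathbb P(\ell_s\le R^2a_s/2)\le2e^{-cR^2}.
$$
The integrand in (20) is nonnegative on $[1/R,s_0]$. The integral is therefore at least $cR^{-2}-Ce^{-cR^2}$, which is positive for large $R$. Fixing such an $R$ and taking $\eta>0$ small in (20) completes the proof. ∎
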